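# On the Exact Horizon Exponent of Time-Homogeneous RL under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of reinforcement learning (RL) under realizability alone, when neither the dynamics nor the unknown representation changes with the timestep. Suppose that the optimal value functions of all $H$ steps are linear in one unknown $d$-dimensional feature map. On the positive side, we give an algorithm, ShiftVI, that finds a near-optimal policy from $\exp(\tilde O(H^{d/(d+1)}))\log|\Pi|$ episodes, given only a class $\Pi$ containing the optimal decision rules. It needs no completeness, no bound on the Bellman Eluder dimension or coverability, and no candidate features. With a simulator it does not need $\Pi$ either. Thus the $2^{\Omega(H)}$ barrier of Chen et al. (2022) for unknown features disappears in this setting for every fixed $d$. On the negative side, we prove that the exponent $d/(d+1)$ is optimal for every $d$, even with a realizable feature class, known linear coefficients and a generative model.

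## 1 Introduction

Guarantees for RL with non-linear function approximation usually need more than realizability. They also restrict how the *wrong* hypotheses behave, through Bellman rank or Bellman Eluder dimension (Jiang et al., 2017; Jin et al., 2021), or how much of the state space can be reached (Xie et al., 2023). Without such a condition, the generic options are to try every policy in the class or to pay $K^H$ for importance sampling, where $K$ is the number of actions.

Chen et al. (2022) show that a low-dimensional representation does not remove this difficulty if it is unknown. Their Theorem 3 gives an $\Omega(2^H)$ lower bound with a single known reward and one-dimensional, linearly complete features from a class of log-size $O(H^2)$. However, their construction uses a new feature at every step. In the time-homogeneous model, one transition kernel and one representation serve all steps. We ask what an unknown representation costs in that model.

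The cost is neither polynomial nor exponential in $H$. Fix the dimension $d$. Let $K\ge4$ and $\varepsilon\le1/H$, and let $K$, $1/\varepsilon$ and the log-size of the hypothesis class be polynomial in $H$. We show that the minimax number of episodes is

$$
\exp\Big(\Theta\Big((H\log K)^{\frac d{d+1}}\,\big(\log(1/\varepsilon)\big)^{\frac1{d+1}}\Big)\Big).\tag{1}
$$

| | Setting | Sample complexity | Reference |
|---|---|---|---|
| 1 | Linear completeness, unknown features that change with $h$ | $2^{\Omega(H)}$ | Chen et al. (2022) |
| 2 | Stationary policies, each with a rank-$d$ transition matrix | $H^{O(d)}$ | Dann et al. (2021) |
| 3 | Temporal rank $d$ + policy realizability | $\exp(\tilde O(H^{d/(d+1)}))$ | **Theorem 1** |
| 4 | Temporal rank $d$ + simulator, no function class | $\exp(\tilde O(H^{d/(d+1)}))$ | **Theorem 2** |
| 5 | Linear $Q^*$ ($\phi^*\in\Phi$) + known coefficients + generative model | $\exp(\Omega(H^{d/(d+1)}))$ | **Theorem 3** |
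| 6 | Row 5 + reward independent of $h$, for $d\ge5$ | $\exp(\Omega(H^{(d-4)/(d-3)}))$ | **Theorem 4** |

*Table 1: Dependence on the horizon for fixed $d$ and $K$ and inverse-polynomial $\varepsilon$, omitting logarithms of class sizes. Rows 2–6 have time-homogeneous dynamics. The temporal rank (Definition 1) counts the features needed to express the optimal values of all steps.*

**Algorithmic contribution: time-shifted backups.** When the kernel is homogeneous, a short stretch of random play starting at step $h$ can evaluate the Bellman backup of *any* step. The backups need not be composed in their original order. This lets us evaluate, near the current state, backups from distant parts of the episode.

**Algorithmic contribution: short programs for $Q^*$.** We cut the horizon into $T$ blocks. We show that the backups of at most $d$ blocks, interleaved with linear combinations, generate approximate features for the whole episode. The lookahead falls from $H$ to about $dH/T$, while the required precision is about $\varepsilon^{T^d}$. Balancing these two costs gives (1).

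**Implications: positive results.** Our structural assumption concerns $Q^*$ alone, and our representational assumption is policy realizability. To our knowledge, no bound that is subexponential in $H$ and logarithmic in the class size was known in this setting, even for $d=1$. The result covers linear $Q^*$ and linear completeness with unknown features. It extends to reward-free exploration over low-dimensional reward classes.

**Implications: negative results.** A family of nested combination locks shows that each additional dimension costs what the algorithm pays for it. Replacing policy realizability by linear value realizability does not improve the exponent, and neither does a generative model.

**Related work.** The $K^H$ upper bound is due to Kearns et al. (2000). Exponential lower bounds under realizability appear in Krishnamurthy et al. (2016), Modi et al. (2020) and Chen et al. (2022), and our construction starts from their combination locks. Krishnamurthy et al. (2025) prove hardness for realizable policy classes even under constant coverability. Mhammedi et al. (2024) obtain polynomial bounds from $Q^*$-realizability, coverability and resets. With *known* features, Weisz et al. (2022) give lower bounds that require $d$ to grow, whereas ours hold for each fixed $d$.

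The closest positive result is that of Dann et al. (2021), who extrapolate returns from short random trajectories by a linear recurrence. They obtain $\tilde O(H^{4d}K^{3d}\log|\Pi|/\varepsilon^2)$ without realizability, but assume that every policy in the class induces a rank-$d$ transition matrix. We place no rank condition on the transitions.

Our forward loop, which rolls in with the learned policy and then acts randomly, follows Laidlaw et al. (2024), who assume that a short lookahead suffices. Generating features by Bellman backups appears in Parr et al. (2007). Theorem 2 uses multilevel Monte Carlo (Giles, 2008), which Syed and Wang (2023) apply to repeatedly nested expectations.

## 2 Preliminaries

**Markov decision processes (MDPs).** An MDP $M=(\mathcal X,\mathcal A,P,H)$ has a countable state space, $K=|\mathcal A|\ge2$ actions, horizon $H\ge2$ and a fixed start state $x_0$. One unknown kernel $P$ is used at every step. We write $[H]=\{0,\dots,H-1\}$. The reward $R_h:\mathcal X\times\mathcal A\to[-1,1]$ is known and may depend on $h$. The return of a policy $\pi$ is $v^\pi$, and the optimal return is $v^*$.

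On the whole state space, define $V^*_H=0$ and

$$
f^*_h(x,a)=\mathbb E_{x'\sim P(\cdot\mid x,a)}V^*_{h+1}(x'),\qquad Q^*_h=R_h+f^*_h,\qquad V^*_h(x)=\max_aQ^*_h(x,a).
$$

As in Chen et al. (2022), function approximation concerns $f^*_h$, the part of $Q^*_h$ that excludes the known reward. We have $\|f_h^*\|_\infty\le H$, $f^*_{H-1}=0$ and $f^*_l=\mathcal B_lf^*_{l+1}$, where

$$
(\mathcal B_lf)(x,a)=\mathbb E_{x'\sim P(\cdot\mid x,a)}\max_{a'}\,(R_{l+1}+f)(x',a').
$$

We write $\mathcal B_{l:l'}=\mathcal B_l\cdots\mathcal B_{l'-1}$, which is the identity when $l=l'$.

**Definition 1 (Temporal rank).** The temporal rank of $(M,R)$ is $\dim\operatorname{span}\{1,f^*_0,\dots,f^*_{H-1}\}-1$.

The temporal rank is at most $d$ whenever all the $f^*_h$, or all the $V^*_h$, are linear in one $d$-dimensional feature map. Rescaling the rewards to $[0,1]$ does not change it.

**Function approximation.** The learner is given a finite class $\Pi$ of decision rules $\mathcal X\to\mathcal A$.

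**Assumption 1 (Policy realizability with slack $\alpha\ge0$).** For every $h\in[H]$, some $\pi\in\Pi$ satisfies $Q^*_h(x,\pi(x))\ge V^*_h(x)-\alpha$ for all $x$.

All our bounds are expressed through

$$
\Lambda_d(z)=(H\log K)^{\frac d{d+1}}(\log z)^{\frac1{d+1}}.
$$

In theorems and proofs, $O(\cdot)$ hides only absolute constants.

## 3 ShiftVI algorithm and results

ShiftVI (time-shifted value iteration) uses $T$ blocks of length at most $s=\lceil H/T\rceil$. Their endpoints are the *checkpoints* $h_t=\min\{ts,H-1\}$ for $t=0,\dots,T$. The lookahead is $m=(d+1)s$. Appendix A sets $T$, a coefficient bound $B$, two grid widths $\beta\le\zeta$ and a batch size $n$.

**Empirical backups.** Fix a step $h$ and a roll-in policy for the earlier steps. A *word* is a sequence $\rho=(\pi_0,\dots,\pi_j)$ of rules in $\Pi$, of length $|\rho|=j+1\le\min\{m,H-h\}$. A *table* assigns a number to every word up to some length. A function $f$ on $\mathcal X\times\mathcal A$ defines the table

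$$
f[\rho]=\mathbb E\big[f(x_{h+j},a_{h+j})\big],
$$

where the agent rolls in and then plays $\pi_0,\dots,\pi_j$. From $n$ episodes that act uniformly from step $h$ on, we estimate the reward table of *every* step $l\in[H]$:

$$
\hat R_l[\rho]=\hat{\mathbb E}\Big[R_l(x_{h+j},a_{h+j})\prod_{i=0}^jK\,\mathbf 1[a_{h+i}=\pi_i(x_{h+i})]\Big].\tag{2}
$$

The empirical backup of a table $u$ is

$$
(\hat{\mathcal B}_lu)[\rho]=\max_{\pi\in\Pi}\big(\hat R_{l+1}[\rho\pi]+u[\rho\pi]\big).
$$

Each backup reduces by one the maximum word length of the table.

**Programs.** A *program* consists of:

- an integer $0\le k\le d$;
- for $i=1,\dots,k$, an index $t_i\in[T]$, a number $\hat\sigma_i>0$ and vectors $\hat p_i,\hat q_i\in\mathbb R^i$, where $\hat\sigma_i$ and all entries lie in $\beta\mathbb Z\cap[-B,B]$;
- for $t=0,\dots,T$, a vector $\hat c_t\in\mathbb R^{k+1}$ with entries in $\zeta\mathbb Z\cap[-B,B]$.

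Let $\Omega$ be the set of programs. Writing $\hat\psi_{<i}=(\hat\psi_0,\dots,\hat\psi_{i-1})$, a program computes the features

$$
\hat\psi_0=1,\qquad \hat\psi_i=\frac1{\hat\sigma_i}\Big(\hat{\mathcal B}_{h_{t_i}:h_{t_i+1}}\langle\hat q_i,\hat\psi_{<i}\rangle-\langle\hat p_i,\hat\psi_{<i}\rangle\Big).\tag{3}
$$

Thus $\hat\psi_i$ is defined on words of length at most $m-is$. With $t=\lceil h/s\rceil$, the program's estimate of $f^*_h$ is

$$
\hat f_h=\begin{cases}\hat{\mathcal B}_{h:h_t}\langle\hat c_t,\hat\psi_{\le k}\rangle&\text{if }H-h>m,\\ \hat{\mathcal B}_{h:H-1}\,0&\text{otherwise.}\end{cases}\tag{4}
$$

> **Algorithm 1: ShiftVI$(\Pi,R,d,\varepsilon,\delta)$**
>
> 1. For each program $\omega\in\Omega$, and for $h=0,\dots,H-1$:
>    - Collect $n$ episodes that follow $\pi^\omega_{0:h-1}$ and then act uniformly.
>    - Compute $\hat f_h$ by (2)–(4).
>    - Choose $\pi^\omega_h\in\arg\max_{\pi\in\Pi}\big(\hat R_h[\pi]+\hat f_h[\pi]\big)$.
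> 2. Estimate the return of each $\pi^\omega$ from $n$ fresh episodes.
> 3. Return the policy $\hat\pi$ with the largest estimate.

When $H\log K<3^{d+1}\log(H/\varepsilon)$, the algorithm instead runs plain importance sampling over $\Pi^H$.

**Remark.** Rewards enter the construction of $\pi^\omega$ only through (2). If the reward does not depend on $h$, it may therefore be unknown and observed along the trajectory. The algorithm enumerates words over $\Pi$, and we make no claim of computational efficiency.

### 3.1 Main result for ShiftVI

**Theorem 1.** Fix $d\ge1$ and $\varepsilon,\delta\in(0,1)$, and let $\Lambda=\Lambda_d(H/\varepsilon)$. Suppose that the temporal rank is at most $d$. Suppose also that Assumption 1 holds exactly, or with the slack $\alpha\ge\varepsilon e^{-O(d\Lambda)}$ specified in Appendix A. Then with probability at least $1-\delta$, ShiftVI returns $\hat\pi$ with $v^{\hat\pi}\ge v^*-\varepsilon$. The number of episodes is at most

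$$
K^{d+1}\,e^{O(d^3\Lambda)}\,\frac{\log(2|\Pi|/\delta)}{\varepsilon^2}.
$$

The proof is in Appendix A.1. The hypotheses place no restriction on the suboptimal members of $\Pi$ or on the number of reachable states.

### 3.2 ShiftVI for unknown representations and reward-free exploration

**Corollary 1 (Unknown features).** Let $\Phi$ be a finite class of bounded maps $\mathcal X\times\mathcal A\to\mathbb R^d$. Suppose that for some $\phi^*\in\Phi$, every $f^*_h$ is linear in $\phi^*$. Then the guarantee of Theorem 1 holds with $\log(2|\Phi|/(\varepsilon\delta))$ in place of $\log(2|\Pi|/\delta)$.

By backward induction, the hypothesis holds if $\phi^*$ is linearly complete and the rewards are linear in $\phi^*$. This is the time-homogeneous form of the setting in Row 1 of Table 1.

In reward-free exploration, the learner knows a class $\mathcal R$ and must afterwards output an $\varepsilon$-optimal policy for every $R\in\mathcal R$. Let $\mathcal N_{\mathcal F}$ and $\mathcal N_{\mathcal R}$ denote sup-norm covering numbers, with centers taken from the class.

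**Corollary 2 (Reward-free exploration).** Suppose that for every $R\in\mathcal R$, the temporal rank is at most $d$ and all the $f^*_h$ lie in a known class $\mathcal F$. Let $N=\mathcal N_{\mathcal R}(\varepsilon/(4H))$, and let $\Lambda$ and $\alpha$ be those of Theorem 1 at accuracy $\varepsilon/2$. Then reward-free exploration succeeds with probability at least $1-\delta$ using at most

$$
N\,K^{d+1}\,e^{O(d^3\Lambda)}\,\frac{\log\big(2HN\mathcal N_{\mathcal F}(\alpha/2)/\delta\big)}{\varepsilon^2}
$$

episodes.

The condition on $\mathcal F$ is the realizability assumption of Chen et al. (2022). Their completeness and Bellman Eluder conditions are not used. For a linear reward class of fixed dimension, $N$ is polynomial in $H/\varepsilon$, so the rate (1) is unchanged.

### 3.3 ShiftVI with a simulator and no function class

A local simulator samples $x'\sim P(\cdot\mid x,a)$ at any state $x$ already seen. A *planner* is a policy that may call the simulator before choosing each action. In general MDPs, planning takes exponentially many calls in the horizon (Kearns et al., 2002).

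**Theorem 2.** Suppose that the temporal rank is at most $d$, and let $\Lambda=\Lambda_d(H/\varepsilon)$. Given only $R$, $d$ and a local simulator, one can find an $\varepsilon$-optimal planner with probability at least $1-\delta$. Finding it and running it for an episode takes at most $K^{O(d)}e^{O(d^3\Lambda)}\log(2/\delta)/\varepsilon^3$ simulator calls.

The proof is in Appendix A.3.

### 3.4 Intuition and proof sketch for ShiftVI

Take $d=1$, write $f^*_{h_t}=\theta_t\phi$ with $\|\phi\|_\infty=1$, and ignore factors of $H$. Going backward in time, $|\theta_t|$ starts at zero. If it ever reaches $\varepsilon$, then across some block it grows by a factor of at least $1/\varepsilon$ and reaches size at least $\varepsilon^T$.

On that block, the continuation value is negligible compared with the result. So an $s$-step problem with *zero* terminal value determines $\phi$ up to error $\varepsilon$. By homogeneity, we can solve this short problem wherever the agent currently is. The cost is $K^{H/T}\varepsilon^{-O(T)}$, and optimizing $T$ gives the exponent $1/2$.

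For larger $d$, we apply the same argument to the distance from the span of the features already built. Each new feature needs the earlier ones at roughly the $T$-th power of its own accuracy, which leads to precision $\varepsilon^{T^d}$.

The right blocks and coefficients are unknown, but they do not depend on the roll-in policy, so we guess them once for the whole episode. Only $O(d^2)$ coefficients need the fine precision. The other $O(dT)$ need only precision about $\varepsilon$. Guessing therefore does not increase the exponent.

## 4 Hardness results for unknown representations

**Theorem 3.** Let $d\ge1$, $K\ge4$, $H\ge4d$ and $0<\varepsilon\le1/16$, and put $\lambda=\Lambda_d(1/\varepsilon)/(4d)$. There are a reward $R$, vectors $\theta_h\in\mathbb R^d$, a feature class $\Phi$ with $\log|\Phi|\le\lambda$, and a family of time-homogeneous MDPs with the following properties.

1. In each MDP, some $\phi\in\Phi$ satisfies $f^*_h=\langle\phi,\theta_h\rangle$ for all $h$.
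2. Suppose an algorithm knows $R$, $(\theta_h)$ and $\Phi$, has a generative model, and outputs an $\varepsilon$-optimal policy with probability at least $1/2$ in each MDP. Then its worst-case number of sampled transitions is at least
$$\frac{\varepsilon e^{\lambda}}{2K}-H.$$

If the output is a planner, the count includes its calls during one episode.

These instances satisfy Assumption 1 exactly with $|\Pi|\le H|\Phi|$, so Theorems 1 and 3 together give (1). For fixed $K$ and $\varepsilon$, the exponent is also tight for growing $d$, up to polylogarithmic factors in $H$. Indeed, once $d\ge\log H$ we have $H^{d/(d+1)}=\Theta(H)$, and we can compare the $K^H$ upper bound with Theorem 3 at dimension $\lfloor\log H\rfloor$.

The reward in Theorem 3 varies with $h$. Four more features remove this dependence.

**Theorem 4.** With the parameters of Theorem 3, the same conclusions hold for a reward that does not depend on $h$, with features of dimension $d+4$ and target accuracy $\varepsilon/(40H^3)$.

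The hard instance consists of $d$ combination locks, each of length about $H^{d/(d+1)}$. Inside a lock, the value grows geometrically along the correct path. A geometric profile is only rescaled when time shifts, so one feature describes the whole lock.

In backward time, however, this profile must grow from a nonzero initial value. A transition that supplied this value directly would reveal the key. We supply it through a second, steeper lock, whose initial value comes from a third, and so on. Only the last lock is fed directly, and its leak is too small to observe. Appendix B gives the proofs.

## 5 Conclusion and discussion

In time-homogeneous MDPs, a low-dimensional linear representation of the optimal values shortens the required lookahead even when the learner never sees that representation. Under realizability alone, the resulting horizon exponent is exactly $d/(d+1)$.

Our upper bounds assume exact low rank, and we make no claim for approximate rank. Our lower bounds concern realizability, so they do not show that Corollary 1 is optimal under the stronger assumption of linear completeness. When the reward is also time-homogeneous and $d\ge5$, we have placed the exponent between $(d-4)/(d-3)$ and $d/(d+1)$. This leaves one question:

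**Is $d/(d+1)$ still the exact exponent when the reward does not depend on the timestep?**

## Appendix A: ShiftVI results

### A.1 Proof of Theorem 1

Let $\tau=\big(H\log K/\log(H/\varepsilon)\big)^{1/(d+1)}$, so that

$$
\Lambda=\frac{H\log K}{\tau}=\tau^d\log(H/\varepsilon).
$$

**The case $\tau<3$.** Here $K^H\le e^{3\Lambda}$. Take $\alpha=\varepsilon/(2H)$, so that $\Pi^H$ contains an $(\varepsilon/2)$-optimal policy. Under uniform actions, the importance-weighted return of a policy is bounded by $HK^H$ and has second moment at most $H^2K^H$. By Bernstein's inequality, $O(H^3K^H\log(2|\Pi|/\delta)/\varepsilon^2)$ episodes estimate all returns in $\Pi^H$ to within $\varepsilon/4$. Choosing the best estimate proves the theorem in this case.

**Parameters for $\tau\ge3$.** Set

$$
T=\lfloor\tau\rfloor-2\ge\frac\tau4,\qquad B=2^{d+2}H,\qquad \zeta=\frac{\varepsilon}{14BH},\qquad \xi_i=\zeta^{(T+2)^{d-i}}\quad(0\le i\le d),
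$$

$$
\beta=\xi_0,\qquad \alpha=\frac{\beta}{2H},\qquad n=\Big\lceil\frac{4K^m}{\alpha^2}\log\frac{4|\Omega|H^3|\Pi|^H}{\delta}\Big\rceil.
$$

Then $\beta=\xi_0\le\dots\le\xi_d=\zeta$ and $\xi_{i-1}=\xi_i^{T+2}$.

Write $g_t=f^*_{h_t}$. For a table $u$, let $N_j(u)=\max_{1\le|\rho|\le j}|u[\rho]|$. These seminorms increase with $j$, and $N_j(f)\le\|f\|_\infty$ for every function $f$. We establish three claims.

**Claim 1.** With probability at least $1-\delta/2$, the following holds in every iteration $(\omega,h)$. For all $l\le H-2$, all $1\le j<\min\{m,H-h\}$ and all tables $u$,

$$
N_j(\hat{\mathcal B}_lu-f^*_l)\le N_{j+1}(u-f^*_{l+1})+2\alpha.\tag{5}
$$

**Claim 2.** There are $k\le d$, functions $\psi_0=1,\psi_1,\dots,\psi_k$ of sup norm one, indices $t_i\in[T]$, numbers $\sigma_i\in[\xi_i^T,H]$, and vectors $p_i,q_i,c_t$ of $\ell_1$ norm at most $B$, such that for $1\le i\le k$ and $0\le t\le T$,

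$$
g_{t_i}=\sigma_i\psi_i+\langle p_i,\psi_{<i}\rangle,\qquad \|g_{t_i+1}-\langle q_i,\psi_{<i}\rangle\|_\infty\le\xi_i\sigma_i,\qquad \|g_t-\langle c_t,\psi_{\le k}\rangle\|_\infty\le\zeta.\tag{6}
$$

**Claim 3.** There is a program $\omega^*$, depending only on $(M,R)$ and the parameters, for which (5) implies $N_1(\hat f_h-f^*_h)\le3B\zeta$ at every step $h$.

**Proof of Claim 1.** Condition on the data collected before iteration $(\omega,h)$. The summands in (2) are independent, with mean $R_l[\rho]$. Their absolute value and their second moment are both at most $K^m$. Bernstein's inequality gives

$$
\Pr\big(|\hat R_l[\rho]-R_l[\rho]|>\alpha\big)\le2\exp\big(-n\alpha^2/(4K^m)\big).
$$

There are at most $|\Omega|H^3|\Pi|^H$ tuples $(\omega,h,l,\rho)$. So with probability at least $1-\delta/2$, every estimate is accurate to $\alpha$.

Let $x'$ be the state reached after playing $\rho$. The same kernel is used at every step, so $f^*_l[\rho]=\mathbb EV^*_{l+1}(x')$ for every $l$, regardless of when $\rho$ is played. Moreover,

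$$
R_{l+1}[\rho\pi]+f^*_{l+1}[\rho\pi]=\mathbb E\,Q^*_{l+1}(x',\pi(x')).
$$

By Assumption 1, the maximum of this quantity over $\Pi$ lies in $[f^*_l[\rho]-\alpha,\ f^*_l[\rho]]$. For $|\rho|\le j$, replacing $R_{l+1}$ by $\hat R_{l+1}$ and $f^*_{l+1}$ by $u$ changes the maximum by at most $\alpha+N_{j+1}(u-f^*_{l+1})$. This proves (5).

**Proof of Claim 2.** All distances are in the sup norm. Given $\psi_0,\dots,\psi_{i-1}$, let $E_{i-1}$ be their span and put $D_t=\operatorname{dist}(g_t,E_{i-1})$. If $\max_tD_t\le\zeta$, stop with $k=i-1$. Otherwise choose

$$
t_i\in\arg\max_{0\le t\le T}D_t\,\xi_i^{-t},\qquad \sigma_i=D_{t_i}.
$$

Since $g_T=0$, we have $t_i<T$. Comparing $t_i$ with $t_i+1$ gives $D_{t_i+1}\le\xi_i\sigma_i$. Also,

$$
\sigma_i\xi_i^{-t_i}\ge\max_tD_t>\zeta\ge\xi_i,
$$

so $\sigma_i\ge\xi_i^T$. Finally, $\sigma_i\le\|g_{t_i}\|_\infty\le H$.

Let $\langle p_i,\psi_{<i}\rangle$ and $\langle q_i,\psi_{<i}\rangle$ be nearest points in $E_{i-1}$ to $g_{t_i}$ and $g_{t_i+1}$, respectively. Define $\psi_i$ by the first equation of (6). Then

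$$
\|\psi_i\|_\infty=\operatorname{dist}(\psi_i,E_{i-1})=1.
$$

Each round adds a dimension inside $\operatorname{span}\{1,f^*_0,\dots,f^*_{H-1}\}$, so the process stops with $k\le d$. Let $\langle c_t,\psi_{\le k}\rangle$ be a nearest point to $g_t$ in $E_k$. This gives (6).

It remains to bound the coefficients. If $u=\sum_{j\le i}b_j\psi_j$ with $i\ge1$, then $|b_i|=\operatorname{dist}(u,E_{i-1})\le\|u\|_\infty$, and hence $\|u-b_i\psi_i\|_\infty\le2\|u\|_\infty$. By induction, $\|b\|_1\le(2^{i+1}-1)\|u\|_\infty$. Every nearest point above has norm at most $2H$, so its coefficient vector has $\ell_1$ norm at most $B$.

**Proof of Claim 3.** Form $\omega^*$ from Claim 2 by rounding each $\sigma_i$ up, and every other coefficient toward zero, on the appropriate grid. Iterating (5) and using $2\alpha H=\beta$ gives

$$
N_j(\hat{\mathcal B}_{l:l'}u-f^*_l)\le N_{j+l'-l}(u-f^*_{l'})+\beta\tag{7}
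$$

whenever $j+l'-l\le\min\{m,H-h\}$. If $H-h\le m$, then (4) and (7) give $N_1(\hat f_h-f^*_h)\le\beta$, which suffices.

Now let $H-h>m$. We prove by induction that

$$
N_{m-is}(\hat\psi_i-\psi_i)\le2\xi_i.\tag{8}
$$

The case $i=0$ is immediate. For $i\ge1$, write

$$
\langle\hat q_i,\hat\psi_{<i}\rangle-\langle q_i,\psi_{<i}\rangle=\langle\hat q_i,\hat\psi_{<i}-\psi_{<i}\rangle+\langle\hat q_i-q_i,\psi_{<i}\rangle.
$$

In the seminorm $N_{m-(i-1)s}$, this is at most $2B\xi_{i-1}+d\beta$. The same bound holds with $p_i$ in place of $q_i$. By (6) and (7),

$$
N_{m-is}\Big(\hat{\mathcal B}_{h_{t_i}:h_{t_i+1}}\langle\hat q_i,\hat\psi_{<i}\rangle-g_{t_i}\Big)\le\xi_i\sigma_i+2B\xi_{i-1}+(d+1)\beta.
$$

Compare (3) with the first equation of (6), and use $|\hat\sigma_i-\sigma_i|\le\beta$. We obtain

$$
\hat\sigma_i\,N_{m-is}(\hat\psi_i-\psi_i)\le\xi_i\sigma_i+4B\xi_{i-1}+(2d+2)\beta\le\xi_i\sigma_i+5B\xi_i^{T+2}.
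$$

Since $\hat\sigma_i\ge\sigma_i\ge\xi_i^T$ and $5B\xi_i\le1$, dividing by $\hat\sigma_i$ proves (8).

Finally, for $t=\lceil h/s\rceil$ we have $0\le h_t-h\le s-1$, and $m-ks\ge s$. Therefore (6)–(8) give

$$
N_1(\hat f_h-f^*_h)\le N_s\big(\langle\hat c_t,\hat\psi_{\le k}\rangle-g_t\big)+\beta\le2B\zeta+(d+1)\zeta+\zeta+\beta\le3B\zeta.
$$

**Near-optimality.** Consider the run of $\omega^*$ on the event of Claim 1. The objective $\hat R_h[\pi]+\hat f_h[\pi]$ is within $\alpha+3B\zeta$ of $Q^*_h[\pi]$ for every $\pi\in\Pi$. Together with Assumption 1, this yields

$$
\mathbb E_{\pi^{\omega^*}}\big[V^*_h(x_h)-Q^*_h(x_h,a_h)\big]\le\alpha+2(\alpha+3B\zeta)\le7B\zeta=\frac{\varepsilon}{2H}.
$$

The performance difference identity (Kakade and Langford, 2002) states that every policy $\pi$ satisfies

$$
v^*-v^\pi=\sum_{h\in[H]}\mathbb E_\pi\big[V^*_h(x_h)-Q^*_h(x_h,a_h)\big].\tag{9}
$$

Hence $\pi^{\omega^*}$ is $(\varepsilon/2)$-optimal. Since $n\ge32H^2\varepsilon^{-2}\log(4|\Omega|/\delta)$, Hoeffding's inequality shows that, with probability at least $1-\delta/2$, all return estimates are accurate to $\varepsilon/4$. The output is then $\varepsilon$-optimal.

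**Sample complexity.** There are at most $(T+1)^d\le\beta^{-d}$ choices of $k$ and the indices $t_i$. A program has at most $3d^2$ fine coefficients, each with at most $3B/\beta\le\beta^{-2}$ values. It has at most $(T+1)(d+1)$ coarse coefficients, each with at most $\zeta^{-2}$ values. As $\beta\le\zeta^{T+2}$, the coarse coefficients contribute a factor of at most $\beta^{-4d}$. Thus $|\Omega|\le\beta^{-11d^2}$.

Furthermore,

$$
\log(1/\beta)\le\tau^d\log(1/\zeta)=O(d\Lambda),\qquad K^m\le K^{(d+1)(4H/\tau+1)}=K^{d+1}e^{4(d+1)\Lambda},
$$

and $H\le e^\Lambda$. The algorithm uses $|\Omega|(H+1)n$ episodes, which is within the stated bound. ∎

### A.2 Proofs of Corollaries 1 and 2

Suppose that all the $f^*_h$ lie in $\mathcal F$. Let $\Pi$ consist of the greedy rules of $R_h+f$, for $h\in[H]$ and $f$ in an $(\alpha/2)$-cover of $\mathcal F$. Then Assumption 1 holds with slack $\alpha$, and $|\Pi|\le H\mathcal N_{\mathcal F}(\alpha/2)$.

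For Corollary 1, let $\mathcal F$ contain all functions of sup norm at most $H$ that are linear in some $\phi\in\Phi$. This is a union of $|\Phi|$ balls in normed spaces of dimension at most $d$, so

$$
\mathcal N_{\mathcal F}(\alpha/2)\le|\Phi|(1+4H/\alpha)^d.
$$

Substituting this into Theorem 1 gives the result.

For Corollary 2, run ShiftVI with accuracy $\varepsilon/2$ and failure probability $\delta/N$ on each reward in an $\varepsilon/(4H)$-cover of $\mathcal R$. When $R$ is revealed, output the policy of the nearest center. Passing from the center to $R$ changes every return by at most $\varepsilon/4$, so this policy is $\varepsilon$-optimal. ∎

### A.3 Proof of Theorem 2

First assume $\tau\ge3$, and keep the parameters of Appendix A.1. For each program, let $\tilde f_h$ be the function defined by (3) and (4) with the *exact* operators $\mathcal B_l$. These operators are non-expansive in the sup norm, so (5) holds with every $N_j$ replaced by $\|\cdot\|_\infty$. The proof of Claim 3 then gives $\|\tilde f_h-f^*_h\|_\infty\le3B\zeta$ for the program $\omega^*$.

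For an arbitrary program, each round of (3) multiplies the largest feature norm by at most $3B/\beta\le\beta^{-2}$. So all intermediate functions, including those obtained by adding a reward, are bounded by $U=\beta^{-2d-1}$.

**Estimating $\tilde f_h$.** Say that a function has *cost* $C$ if, at any $(x,a)$ and for any $\nu>0$, it can be estimated with root mean square error at most $\nu$ using at most $C/\nu^3$ calls. Constants have cost zero.

Each linear combination in (3) and (4) has at most $d+1$ terms, and its coefficients have $\ell_1$ norm at most $\beta^{-2}$. Estimating each term to accuracy $\beta^2\nu$ shows that the combination multiplies the cost by at most $(d+1)\beta^{-6}$.

Next suppose that $f$ has cost $C$, and let $V(x')=\max_a(R_{l+1}+f)(x',a)$. By estimating each action to accuracy $\nu/\sqrt K$, we can estimate $V(x')$ to accuracy $\nu$ with at most $K^3C/\nu^3$ calls.

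To estimate $(\mathcal B_lf)(x,a)=\mathbb EV(x')$ to accuracy $\nu$, output zero if $\nu\ge U$. Otherwise put $\nu_j=2^j\nu/6$, and let $J$ be the first index with $\nu_J\ge U$. Let $Y_j(x')$ be an estimate of $V(x')$ with accuracy $\nu_j$, taking $Y_J=0$. For each $j<J$, average $6^j$ independent copies of $Y_j(x')-Y_{j+1}(x')$, drawing a fresh $x'\sim P(\cdot\mid x,a)$ for each copy. Output the sum of these independent averages.

The expectations telescope, so the bias is at most $\nu_0$. The variance is at most

$$
\sum_{j\ge0}\frac{(3\nu_j)^2}{6^j}=27\nu_0^2.
$$

The mean square error is thus at most $28\nu_0^2\le\nu^2$. Since $\nu_j<U$ for $j<J$, the number of calls is at most

$$
\sum_{j<J}6^j\,\frac{U^3+2K^3C}{\nu_j^3}\le\frac{864\,(U^3+2K^3C)}{\nu^3}.
$$

The definition of $\tilde f_h$ nests at most $m$ backups and $2d+1$ linear combinations. Its cost is therefore at most $K^{O(m)}\beta^{-O(d)}$.

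**The planner.** At state $x$ and step $h$, estimate each $\tilde f_h(x,a)$ to accuracy $\zeta/\sqrt K$, add $R_h(x,a)$, and act greedily. For $\omega^*$, the expected value of $V^*_h-Q^*_h$ at the chosen action is at most $2(3B\zeta+\zeta)\le7B\zeta$. By (9), this planner is $(\varepsilon/2)$-optimal.

Run each program's planner for $O(H^2\varepsilon^{-2}\log(2|\Omega|/\delta))$ episodes and keep the best. The bounds on $|\Omega|$, $\beta$ and $K^m$ in Appendix A.1, together with $H/\varepsilon\le e^\Lambda$, give the stated number of calls.

If $\tau<3$, apply the same estimator directly to $f^*_h=\mathcal B_{h:H-1}0$, with $U=H$ and accuracy $\varepsilon/(2H\sqrt K)$. The resulting planner is $\varepsilon$-optimal and uses $K^{O(H)}/\varepsilon^3=e^{O(\Lambda)}/\varepsilon^3$ calls. ∎

## Appendix B: Hardness results

### B.1 Proof of Theorem 3

We may assume $e^\lambda\ge2KH$, since otherwise the claimed bound is negative.

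**Parameters.** Let

$$
A=K-2,\qquad W=\lfloor(H-1)/d\rfloor,\qquad L=\lfloor\lambda/\log A\rfloor\ge1,
$$

$$
\gamma_1=(4\varepsilon)^{1/L},\qquad \gamma_{i+1}=\gamma_i^{(W-1)/L},\qquad \eta=\gamma_d^W.
$$

The hypotheses give $W-1\ge H/(2d)$, $\log A\ge\frac12\log K$ and $\log\frac1{4\varepsilon}\ge\frac12\log\frac1\varepsilon$. Hence

$$
\log\frac1\eta\ge\Big(\frac{W-1}{L}\Big)^d\log\frac1{4\varepsilon}\ge\frac12\Big(\frac{H\log K}{4d\lambda}\Big)^d\log\frac1\varepsilon=\frac{\Lambda_d(1/\varepsilon)}2\ge\lambda.
$$

In particular, $\eta\le e^{-\lambda}\le1/(2H)$. Also, $e^\lambda/A\le A^L\le e^\lambda$.

**Family of hard instances.** The actions are $A$ digits, $\mathsf{down}$ and $\mathsf{quit}$. An instance is indexed by a key $w$ of $L$ digits.

For $1\le i\le d$, a *lock state of level $i$* is a tuple $x=(u_1,\dots,u_i)$ of digit strings, each shorter than $L$. Put $r(x)=L-|u_i|$, and call $x$ *good* if every $u_j$ is a prefix of $w$. There are also goal states $z_1,\dots,z_{d+1}$ and a sink. The start state is the level-one state consisting of the empty string.

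Define an auxiliary kernel $\bar P$. At a lock state $x$ of level $i$:

- If $r(x)\ge2$, playing a digit appends it to $u_i$.
- If $r(x)=1$, playing a digit $a$ leads to $z_i$ when $x$ is good and $u_ia=w$.
- If $i<d$, playing $\mathsf{down}$ leads to $(u_1,\dots,u_i,\emptyset)$ with probability $\gamma_i^{r(x)}$.

All remaining probability, at every state and action, goes to the sink.

For $1\le i\le d$, let $v_i$ equal $\gamma_i^{r(x)}$ at good lock states of level $i$, equal $1$ at $z_i$, and vanish elsewhere. Define the features

$$
\phi_i(x,a)=\mathbb E_{x'\sim\bar P(\cdot\mid x,a)}v_i(x')\in[0,1].
$$

Let $\Phi$ contain the maps $\phi=(\phi_1,\dots,\phi_d)$ of all $A^L$ keys.

The true kernel $P$ follows $\bar P$ with probability $1-\eta$. It moves to $z_{d+1}$ with probability $\eta\phi_d(x,a)$, and to the sink with the remaining probability.

**Rewards.** Write a step $h<dW$ as $h=(i-1)W+t$ with $0\le t<W$, and put

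$$
b_h=(1-\eta)^{dW-1-h}\,\gamma_i^t\in(0,1].
$$

At this step, $z_i$ pays $b_h$. At lock states whose level differs in parity from $i$, every action except $\mathsf{quit}$ pays $-1$. At step $dW\le H-1$, the state $z_{d+1}$ pays $1$. All other rewards are zero. The reward does not depend on $w$.

**Verifying realizability.** The feature $\phi_i$ vanishes outside the lock states of levels $i-1$ and $i$, and it vanishes on $\mathsf{quit}$. At a lock state $x$ of level $i$,

$$
\max_a\phi_i(x,a)=\frac{v_i(x)}{\gamma_i},\qquad \max_a\phi_{i+1}(x,a)=\gamma_{i+1}^L\,v_i(x)=\gamma_i^{W-1}v_i(x)\quad(i<d).\tag{10}
$$

Since no reward is paid after step $dW$, we have $V^*_{dW}=\mathbf 1[x=z_{d+1}]$ and $f^*_h=0$ for $h\ge dW$. We show by backward induction that $V^*_h=b_hv_i$ for $h=(i-1)W+t<dW$. The formula for $V^*_{h+1}$ gives

$$
f^*_h=\begin{cases}(1-\eta)\,b_{h+1}\,\phi_i&\text{if }t<W-1,\\ (1-\eta)\,b_{h+1}\,\phi_{i+1}&\text{if }t=W-1,\ i<d,\\ \eta\,\phi_d&\text{if }t=W-1,\ i=d.\end{cases}\tag{11}
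$$

We check each kind of state.

- At a lock state of level $i$, the reward is zero, and (10) gives $\max_af^*_h=b_hv_i$ in all three cases.
- At a lock state whose level has the other parity, $\mathsf{quit}$ has value zero, and every other action has value at most $-1+1=0$.
- At any other lock state, the level differs from $i$ by at least two, so both the reward and $f^*_h$ vanish.
- At the goals and the sink, $f^*_h=0$ and the reward equals $b_hv_i$.

This completes the induction. Equation (11) shows that $f^*_h=\langle\phi,\theta_h\rangle$, with $\theta_h$ independent of $w$. Moreover,

$$
v^*=b_0\gamma_1^L\ge(1-\eta)^H\cdot4\varepsilon\ge2\varepsilon.
$$

**Lower bound for exploration.** An episode visits at most one goal, and only goals pay a positive reward, which is at most one. So an $\varepsilon$-optimal policy visits a goal with probability at least $\varepsilon$.

Suppose the algorithm has a budget of $N$ transitions. Draw $w$ uniformly, run the algorithm, and then run its output for one episode. With probability at least $\varepsilon/2$, one of these at most $N+H$ transitions enters a goal.

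Let $P_0$ be obtained from $P$ by redirecting every transition into a goal to the sink. This kernel does not depend on $w$. Couple the runs under $P$ and $P_0$, both truncated at the budget, so that they agree until a goal is first entered. The pairs $(x,a)$ queried under $P_0$ are independent of $w$. For each fixed pair,

$$
\mathbb E_w\,P(\text{goal}\mid x,a)\le A^{-L}+\eta\le Ke^{-\lambda}.
$$

A union bound gives $\varepsilon/2\le(N+H)Ke^{-\lambda}$, as claimed. ∎

### B.2 Proof of Theorem 4

We replace the time-varying rewards by transitions into states whose optimal values vary with time.

**Moving the goal rewards.** Start from an instance of Appendix B.1, whose states we call *old*. Pay each goal reward on arrival, by setting

$$
r_h(x,a,x')=R_h(x,a)\,\mathbf 1[x\text{ is a lock state}]+R_{h+1}(x')\,\mathbf 1[x'\text{ is a goal}],
$$

with $R_H=0$. Then $|r_h|\le1$, $r_{H-1}=0$, and the return of every policy is unchanged. The optimal action values become

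$$
\tilde Q_h=R_h\,\mathbf 1[x\text{ is a lock state}]+f^*_h.
$$

Write $\tilde V_h=\max_a\tilde Q_h$. The penalties take only two nonzero patterns, one for each parity. So all the $\tilde Q_h$ are linear in $d+2$ features, with coefficients independent of $w$.

**New states.** Add absorbing states $y^+$ and $y^-$, which pay $1/H$ and $0$ per step, and states $y_0,\dots,y_{H-2}$. At $y_i$, the action $\mathsf{quit}$ pays zero and leads to $y^-$. Every other action pays $(1-i)/H$ and leads to $y^+$. With $j$ steps left, the optimal value of $y_i$ is $(j-i)_+/H$.

Let $q=1/H$ and $\kappa=1/(10H^3)$. For an old transition $(x,a,x')$ and $1\le k\le H$, define

$$
G(k)=\frac{2(k-1)+q(k-1)^2}{5H^2}+\kappa(1-q)^k\,r_{H-k}(x,a,x').
$$

Then $G(1)=0$. The first term has first differences in $[2/(5H^2),\,4/(5H^2)]$ and second differences equal to $4\kappa$. The second term is at most $\kappa$ in absolute value. So $G$ is convex, and its first differences lie in $[0,H^{-2}]$. Consequently,

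$$
G(k)=q\sum_{i=0}^{H-2}\mu_i\,\frac{(k-1-i)_+}{H},\qquad \mu_i\ge0,\qquad \sum_i\mu_i\le1,
$$

where $\mu_0=H^2G(2)$ and $\mu_i=H^2\big(G(i+2)-2G(i+1)+G(i)\big)$ for $i\ge1$. The weights $\mu_i$ depend on $(x,a,x')$ but not on $w$.

**The new MDP.** Every old state pays $1/(5H^2)$. From an old pair $(x,a)$, first draw $x'\sim P(\cdot\mid x,a)$. Then move to $x'$ with probability $1-q$, to $y_i$ with probability $q\mu_i$, and otherwise to $y^-$. Neither the kernel nor the reward depends on $h$. Each new transition can be simulated from at most one old transition.

We have the identity

$$
1+(1-q)(k-1)^2+2(k-1)+q(k-1)^2=k^2.
$$

By induction on $k$, it follows that the optimal action value at an old pair with $k$ steps left is

$$
\frac{k^2}{5H^2}+\kappa(1-q)^k\,\tilde Q_{H-k}(x,a).
$$

At a new pair, the continuation value is $(k-1)/H$ if the next state is $y^+$, and zero otherwise. So two more features suffice: the indicator of the old states, and the indicator of the pairs leading to $y^+$. This gives realizability in dimension $d+4$, with coefficients independent of $w$.

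**Transferring the lower bound.** Under any policy $\pi$, the new process is still at an old state at step $h$ with probability $(1-q)^h$. Conditional on this event, its trajectory has the same law as in the old MDP. By (9), the suboptimality of $\pi$ in the new MDP is at least

$$
\sum_{h\in[H]}(1-q)^h\,\kappa(1-q)^{H-h}\,\mathbb E_\pi\big[\tilde V_h(x_h)-\tilde Q_h(x_h,a_h)\big]=\kappa(1-q)^H(v^*-v^\pi)\ge\frac{v^*-v^\pi}{40H^3},
$$

where the expectations and returns refer to the old MDP. Hence an $\varepsilon/(40H^3)$-optimal policy for the new MDP is $\varepsilon$-optimal for the old one, and Theorem 3 applies. ∎

**Discussion.** Low temporal rank does not help without a homogeneous kernel. Let the states be action strings, together with a goal and a sink, and let the key $w$ be an infinite string. For $h<H-2$, let $P_h$ append the action. Let $P_{H-2}$ send $(u,a)$ to the goal if $ua$ is a prefix of $w$, and to the sink otherwise. The goal pays one at the last step and always leads to the absorbing sink.

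Then $f^*_h(u,a)=\mathbf 1[ua\text{ is a prefix of }w]$ for all $h\le H-2$, so the temporal rank is one. Yet each episode tests only one of $K^{H-1}$ prefixes. Conversely, the layered instance of Chen et al. (2022) can be written with a single kernel, but it has temporal rank of order $H$. Neither structural hypothesis of Theorem 1 can therefore be dropped.
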